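\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cons}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Asymptotically optimal entry sampling for low-rank approximation of matrices with random singular vectors}
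\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complex $N\times N$ matrix with Haar distributed singular vectors and arbitrary unknown singular values is to be approximated with rank $r$ from $q$ of its entries, where $rN\ll q\ll N^2$. We estimate the relative excess of the mean squared Frobenius error over the SVD error, in the worst case over the singular values. Let $\gamma>1$ solve $\gamma-1-\ln\gamma=r^{-1}\ln(N^2/q)$. Every adaptive algorithm has excess at least $(4-o(1))rN/(q\max(2,\gamma))$. A new cross algorithm has excess at most $(4+o(1))rN/(q\gamma)$. It is therefore asymptotically optimal within a factor of two, and optimal including the constant when $r\le \ln(N^2/q)/(1-\ln 2)$. For larger ranks the lower bound is attained by nonadaptive sampling of scattered entries, provided that $q/N$ and $N^2/q$ grow faster than every power of $\ln N$.
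\end{abstract}

\noindent{\it Keywords:} Low-rank approximations; Cross approximations; Query complexity; Random matrices

\section{Introduction}

This paper is about the accuracy that a low-rank approximation can have when only a given number of matrix entries is read. The standard method of this kind is the cross approximation $A\approx CGR$, where $C$ and $R$ consist of a few columns and rows of $A$. A method that skips entries can miss a single large one, so its accuracy is usually tested on the following random matrices.

\begin{definition}
A matrix with random singular vectors is $A=U\Sigma V^*\in\C^{N\times N}$, where $\Sigma$ is a fixed diagonal matrix of singular values and $U,V$ are independent Haar distributed unitary matrices.
\end{definition}

Osinsky \cite{Os} asked how many rows and columns, and how much time, are needed to bring the error within a factor $1+\varepsilon$ of the error of the truncated SVD $A_r$. From experiments with the {\sf maxvol-proj} algorithm, he conjectured that $n$ rows and $n$ columns of large projective volume give the mean error coefficient at most $1+\frac{r}{n-r+1}$, whatever $\Sigma$ is. The mean errors he observed were even smaller. We answer his question for the class of all algorithms, whether or not they build a cross.

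\begin{definition}
An algorithm with budget $q$ reads at most $q$ entries of $A$ and returns a matrix $B$ of rank at most $r$. It may be randomized, it is not given $\Sigma$, and each position may depend on the values already read. We denote by $\varepsilon(N,r,q)$ the infimum of those $\varepsilon$ for which some such algorithm satisfies
\begin{equation}\label{eq:goal}
\E\|A-B\|_F^2\le(1+\varepsilon)\|A-A_r\|_F^2\quad\text{for every }\Sigma .
\end{equation}
The same infimum over nonadaptive algorithms, whose positions are independent of $A$, is denoted by $\varepsilon_0(N,r,q)$.
\end{definition}

For $x\ge0$, let $\gamma(x)\ge1$ be the solution of $\gamma-1-\ln\gamma=x$. This function is increasing and concave, and $1+x\le\gamma(x)\le2+2x$.

\begin{theorem}\label{th:main}
Let $q/(rN)\to\infty$ and $N^2/q\to\infty$. Put $L=\ln(N^2/q)$ and $\gamma=\gamma(L/r)$.
\begin{enumerate}
\item The following lower bounds hold:
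\[
\varepsilon(N,r,q)\ge(1-o(1))\frac{4rN}{q\max(2,\gamma)},\qquad
\varepsilon_0(N,r,q)\ge(1-o(1))\frac{2rN}{q}.
\]
\item There is an algorithm with budget $q$ that satisfies \eqref{eq:goal} with
\[
\varepsilon=(1+o(1))\frac{4rN}{q\gamma}.
\]
It reads $(1+o(1))q/(2N)$ rows, as many columns, and $o(q)$ other entries. It returns a $CGR$ approximation on these rows and columns in $O(q^2/N)$ operations.
\item If, in addition, $q/N$ and $N^2/q$ grow faster than every power of $\ln N$, then
\[
\varepsilon_0(N,r,q)=(1+o(1))\frac{2rN}{q},\qquad
\varepsilon(N,r,q)=(1+o(1))\frac{4rN}{q\max(2,\gamma)}.
\]
\end{enumerate}
\end{theorem}

The inequality $\gamma\ge2$ means that $r\le L/(1-\ln2)\approx3.26L$. Up to this rank, no use of $q$ entries is asymptotically better than a well chosen cross. Above it, under the assumption of item 3, adaptivity gives nothing and scattered entries are optimal. Items 1 and 2 also give a statement without limits.

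\begin{cons}\label{cor}
For $r/N\le\varepsilon\le1$, the least $q$ with $\varepsilon(N,r,q)\le\varepsilon$ lies between two absolute constant multiples of
\[
rN+\frac{r^2N}{\varepsilon\,\bigl(r+\ln(\varepsilon N/r)\bigr)} .
\]
\end{cons}

The closest earlier result is due to Zamarashkin and Osinsky \cite{ZO}. They proved an average estimate of the conjectured form when the rows and columns are selected from $A_r$. An algorithm that reads few entries does not know $A_r$. In terms of \eqref{eq:goal} with $q=2nN$, the conjectured coefficient corresponds to $\varepsilon\approx2r/n$. Item 2 gives $2r/(n\gamma)$, without knowledge of $A_r$ and without a gap in the spectrum. Our algorithm differs from {\sf maxvol-proj}, and we make no claim about the conjecture for that algorithm or its generator.

Several other results are related. Every matrix has a $(1+\varepsilon)$-accurate $CGR$ approximation with $O(r/\varepsilon)$ rows and columns \cite{BW}, but the construction reads the whole matrix. Sublinear algorithms for perturbed random low-rank matrices are studied in \cite{Pan}. For positive semidefinite matrices, $Nr/\varepsilon$ entries are necessary and, up to logarithms, sufficient \cite{MW,BCW}. The constant in $2rN/q$ is known in matrix completion for an exactly low-rank signal under weak independent noise \cite{CFMY}. Here the tail of the spectrum is arbitrary, and the lower bound covers adaptive sampling.

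The rest of this section contains the notation and two Lemmas. Section~\ref{sec:alg} constructs the algorithms. Section~\ref{sec:low} proves the lower bounds and the Corollary. A Lemma on sparse random matrices is proved in the Appendix.

\subsection{Notations}

We write $\sigma_1\ge\sigma_2\ge\dots$ for the singular values of $A$, and
\[
\tau=\|A-A_r\|_F,\qquad \Delta(B)=\|A-B\|_F^2-\tau^2 .
\]
The scalar product is $\langle X,Y\rangle=\tr XY^*$, the largest absolute value of an entry is $\|X\|_C$, and the pseudoinverse is $X^+$. The submatrices $X_{\cI,:}$ and $X_{:,\cJ}$ consist of the indicated rows and columns. An isometry is a matrix with orthonormal columns. A Gaussian matrix has independent standard complex normal entries. The letter $C$ in inequalities denotes constants.

All limits are taken along an arbitrary sequence of $(N,r,q,\Sigma)$ satisfying the assumptions of Theorem~\ref{th:main}, so the estimates are uniform in $\Sigma$. For a random $\xi\ge0$ we write $\xi\lesssim x$ if $(\E\xi^j)^{1/j}=O(x)$ for every fixed $j$. By H\"older's inequality such estimates can be multiplied. We also use them conditionally.

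\subsection{Properties of random matrices}

\begin{lemma}\label{lem:gauss}
Let $G$ be Gaussian and let $B,B_1,B_2$ be fixed.
\begin{enumerate}
\item $\E\|B_1GB_2\|_F^2=\|B_1\|_F^2\|B_2\|_F^2$, and
\[
\|B_1GB_2\|_F\lesssim\|B_1\|_F\|B_2\|_F,\qquad
\|B_1GB_2\|_2\lesssim\|B_1\|_2\|B_2\|_F+\|B_1\|_F\|B_2\|_2 .
\]
\item If $G\in\C^{t\times d}$, $d\le t/2$ and $t\to\infty$, then $\E(G^*G)^{-1}=I/(t-d)$ and $\|(G^*G/t)^{\pm1}-I\|_2\lesssim\sqrt{d/t}$.
\item Let $T=G/\sqrt t\in\C^{N\times t}$, and let $O$ be a fixed isometry with $d\le t/2$ columns, $t\to\infty$. Then
\[
\|B(TT^*-I)O\|_2\lesssim(\sqrt d\,\|B\|_2+\|B\|_F)/\sqrt t .
\]
\item Let the range of an isometry $O\in\C^{N\times d}$ be uniformly distributed, and let $d,u\le N/4$. Then $\|O_{1:u,:}\|_2\lesssim\sqrt{(u+d)/N}$ and $\|(O_{u+1:N,:})^+\|_2\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 2 are standard estimates for Gaussian matrices; see, for example, \cite{HMT,TYUC}. For item 3, write
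\[
B(TT^*-I)O=BO(O^*TT^*O-I)+B(I-OO^*)T\cdot T^*O
\]
and note that $(I-OO^*)T$ is independent of $T^*O$. For item 4, take $O=G(G^*G)^{-1/2}$. In both cases it remains to apply items 1 and 2.
\end{proof}

\subsection{Properties of almost optimal approximations}

Without a spectral gap, a perturbation $D$ can affect the truncated SVD error in the first order. The next Lemma shows that only one block of $D$ does so. Put
\[
\sigma=\sigma_{r+1},\qquad \cM=\{i:\ \sigma^2/2<\sigma_i^2<2\sigma^2\},\qquad \omega=\min\bigl(\sigma,\ \tau/\sqrt{|\cM|}\bigr).
\]
Let $U_\cM,V_\cM$ contain the singular vectors with indices in $\cM$, and define
\[
[D]_A=\omega\,\|U_\cM^*DV_\cM\|_2 .
\]
If $\sigma=0$, we set $\omega=0$ and $[D]_A=0$.

\begin{lemma}\label{lem:pert}
For any matrices $A,B,D$ of the same size, with at least $r$ columns and $\rank B\le r$,
\[
|\langle D,B-A_r\rangle|\le C\sqrt{r\Delta(B)}\,\|D\|_2+Cr[D]_A .
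\]
\end{lemma}

\begin{proof}
Let $v_i$ be a full basis of right singular vectors, and let $\Pi_*$ project onto the first $r$ of them. Take an orthogonal projector $\Pi$ of rank $r$ with $B\Pi=B$, and put $\Theta=\Pi-\Pi_*$. Then
\[
\Delta(B)=\|B-A\Pi\|_F^2+\delta,\qquad \delta=-\tr A^*A\Theta .
\]
The value $\|\Theta v_i\|_2^2$ equals $1-v_i^*\Pi v_i$ for $i\le r$ and $v_i^*\Pi v_i$ for $i>r$. Its sums over $i\le r$ and over $i>r$ are therefore equal, and do not exceed $r$. This gives an identity used by Reiss and Wahl \cite{RW}:
\begin{equation}\label{eq:rw}
\delta=\sum_i|\sigma_i^2-\sigma^2|\,\|\Theta v_i\|_2^2 .
\end{equation}
With $P=V_\cM V_\cM^*$ we have
\[
B-A_r=(B-A\Pi)+A(I-P)\Theta+AP\Theta(I-P)+AP\Theta P .
\]
Each term has rank at most $2r$. For $i\notin\cM$ we have $\max(\sigma_i^2,\sigma^2)\le2|\sigma_i^2-\sigma^2|$. By \eqref{eq:rw}, the first three terms have Frobenius norm at most $2\sqrt{\Delta(B)}$ each. For the last term,
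\[
\|AP\Theta P\|_F^2\le4\sigma^2\sum_{i>r}\|\Theta v_i\|_2^2\le4\delta+4\min(r\sigma^2,\tau^2)\le4\delta+16r\omega^2 .
\]
The last inequality is clear if $|\cM|\le2r$. Otherwise it follows from $\tau^2\ge|\cM|\sigma^2/4$. The scalar product of this term with $D$ involves only $U_\cM^*DV_\cM$. It remains to use $|\langle D,X\rangle|\le\sqrt{\rank X}\,\|D\|_2\|X\|_F$.
\end{proof}

\section{Algorithms}\label{sec:alg}

Both algorithms first subtract a small nonadaptive cross, which leaves an error with no large singular values. The cross algorithm then finds an almost optimal right subspace from a small corner block. It uses this subspace to choose the main columns, and uses these columns to choose the main rows. The second algorithm samples scattered entries of the error instead.

We use the sizes
\begin{gather*}
n=\lfloor q/(2N)\rfloor,\qquad \nu=\min(n/r,L)^{1/3},\qquad a=\lceil n/\nu^2\rceil,\qquad b=\lceil n/\nu\rceil,\\
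p=\lceil nL^2\rceil,\qquad t=\lceil pL^6\rceil,\qquad u=p+t,\qquad s=\lfloor N/L^3\rfloor .
\end{gather*}
Since $N/n\ge e^L$, each of the numbers $r,a,b,n,p,t,s,N$ is $o(\cdot)$ of the next one. Also $a\ge n/L$.

The algorithms below read $(1+o(1))q$ entries. This is enough, because running them with a suitable $(1-o(1))q$ in place of $q$ changes the bounds by a factor $1+o(1)$.

\subsection{How to flatten the error}

Let $\Psi$ be the lower triangular factor, with positive diagonal, in the $LQ$ decomposition of an $N\times N$ Gaussian matrix. Let $\Omega^*$ be an independent copy of $\Psi$. The algorithm draws them independently of $A$. Only their leading $u\times u$ blocks are needed, and these have independent entries with known distributions (the Bartlett decomposition).

The unitary factor of a Gaussian matrix is Haar distributed and independent of the triangular one. Hence $\Psi U$ and $V^*\Omega$ are independent Gaussian matrices. Because of the triangular form, the first rows of $\Psi A$ need only the first rows of $A$, and the same is true for the columns of $A\Omega$.

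Put $\Psi_0=\Psi_{1:b,:}$ and $\Omega_0=\Omega_{:,1:a}$, and define
\[
A^0=A\Omega_0(\Psi_0A\Omega_0)^+\Psi_0A,\qquad E=A-A^0,\qquad \phi=\tau/\sqrt a .
\]
Thus $A^0$ is a cross approximation on the first $a$ columns and $b$ rows, and an entry of $E$ costs one entry of $A$. In the bases $U,V$ it is the two-sided sketch of \cite{CW,TYUC}. The next Lemma follows the analysis in \cite{HMT,TYUC}.

\begin{lemma}\label{lem:flat}
We have $\E\|E\|_F^2\le(1+o(1))\tau^2$, $\|E\|_F\lesssim\tau$ and $\|E\|_2\lesssim\phi$. For $R=A_{1:p,:}$ we also have $\|A-AR^+R\|_2\lesssim\tau/\sqrt p$.
\end{lemma}

\begin{proof}
In the bases $U,V$ we have $A=\Sigma$, and $\Psi_0,\Omega_0$ are Gaussian. Let the isometry $Q_0$ span the range of $A\Omega_0$, and put $F=(I-Q_0Q_0^*)A$. Split $\Sigma$ into diagonal blocks $\Sigma_1,\Sigma_2$, and $\Omega_0$ into row blocks $\Omega_1,\Omega_2$, after the index $j\le a/2$. Since $F=(I-Q_0Q_0^*)(A-A\Omega_0[\Omega_1^+,0])$, in both norms
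\[
\|F\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^+\|^2 .
\]
With $j=r$, Lemma~\ref{lem:gauss} gives $\E\|F\|_F^2\le\frac a{a-r}\tau^2$ and $\|F\|_F\lesssim\tau$. With $j=\lfloor a/2\rfloor$ we have $\|\Sigma_2\|_2^2\le\tau^2/(j+1-r)$, so $\|F\|_2\lesssim\phi$. The same argument for $A^*$, with $p$ in place of $a$, proves the last claim.

Finally, $E=F-Q_0(\Psi_0Q_0)^+\Psi_0F$, and $\Psi_0F$ is independent of $\Psi_0Q_0$ given $\Omega_0$. Lemma~\ref{lem:gauss} gives $\E\|E\|_F^2\le\frac b{b-a}\E\|F\|_F^2$ and the two remaining estimates.
\end{proof}

If $\rank A\le r$, then $A^0=A$ almost surely. Otherwise $\rank A^0>r$ almost surely. Both algorithms return $A^0$ when its rank is at most $r$, so we assume $\tau>0$ in the rest of this section.

\subsection{How to choose the rows}

We need to solve a least squares problem with a tall matrix $Z$ from $n$ of its rows. As in \cite{Os,ZO}, the error is governed by the Frobenius norm of the pseudoinverse of a submatrix of an isometry. For random matrices and $n\gg r$ it suffices to take the longest rows of the isometry, that is, the rows of largest leverage. A small random change of the metric makes the calculation exact.

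\begin{algorithm}[ht]
\caption{{\sf select}$(Z,s')$}
\begin{algorithmic}[1]
\REQUIRE The first $s'$ rows of a matrix $Z$ with $r'\le r$ columns.
\ENSURE A set $\cJ$ of $n$ row indices.
\STATE Find an isometry $Q'$ with the same range as $Z_{1:s',:}$.
\STATE Draw a Gaussian matrix $G_0\in\C^{s'\times r'}$.
\STATE Return the indices of the $n$ longest rows of $Q'(G_0^*G_0)^{1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
Let the random matrices $Z,F$ have $N'$ rows, and let $Z$ have full column rank $r'\le r$. Suppose that $(OZ,OF)$ has the same distribution as $(Z,F)$ for every unitary $O$. If $s\le s'\le N'$ and $\cJ=\mathsf{select}(Z,s')$, then
\[
\E\|(Z_{\cJ,:})^+F_{\cJ,:}-Z^+F\|_F^2\le(1+o(1))\frac r{n\gamma}\,\E\bigl(\|Z^+\|_2^2\|F\|_F^2\bigr).
\]
\end{lemma}

\begin{proof}
We may take $(Z,F)$ to be a Haar rotation of a fixed pair. Since $r/\gamma(L/r)$ increases with $r$, we may also take $r'=r$.

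The difference equals $(Z_{\cJ,:})^+F^\perp_{\cJ,:}$, where $F^\perp=F-ZZ^+F$. Given $Z$ and $\cJ$, the mean of $F^\perp F^{\perp*}$ is $\|F^\perp\|_F^2(I-ZZ^+)/(N'-r)$. So the left side is at most
\begin{equation}\label{eq:sel1}
\|Z^+\|_2^2\|F\|_F^2\,\frac{\E\|(Q_{\cJ,:})^+\|_F^2}{N'-r},\qquad Q=Z(Z^*Z)^{-1/2}.
\end{equation}
In the polar decomposition $Q_{1:s',:}=Q'\Gamma^{1/2}$ the isometry $Q'$ is Haar distributed and independent of $\Gamma$. Writing $Q$ as an orthonormalized Gaussian matrix gives $\E\Gamma^{-1}=\frac{N'-r}{s'-r}I$. The distribution of $\cJ$ does not depend on the basis chosen in line 1, so we may use this $Q'$ there. The fraction in \eqref{eq:sel1} then equals $\E\|(Q'_{\cJ,:})^+\|_F^2/(s'-r)$.

The matrix $G=Q'(G_0^*G_0)^{1/2}$ is Gaussian. If $g_j$ are its rows, then
\[
\|(Q'_{\cJ,:})^+\|_F^2=r+\tr\Bigl(\sum_{j\in\cJ}g_j^*g_j\Bigr)^{-1}\sum_{j\notin\cJ}g_j^*g_j .
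\]
Let $\zeta$ be the smallest squared length of a selected row. Given the selected rows, the others are Gaussian rows conditioned to be shorter, so the conditional mean of each $g_j^*g_j$, $j\notin\cJ$, is at most $I$. The directions $\theta_j=g_j/\|g_j\|_2$ are uniform and independent of the lengths. Jensen's inequality with respect to the lengths of $n$ independent Gaussian rows gives $\E\tr(\sum_{j\in\cJ}\theta_j^*\theta_j)^{-1}\le r^2/(n-r)$. So the fraction in \eqref{eq:sel1} is at most
\begin{equation}\label{eq:sel2}
\frac r{s'-r}+\frac{r^2}{n-r}\,\E\zeta^{-1}.
\end{equation}

The first term is $o(r/(n\gamma))$. It remains to prove $\E\zeta^{-1}\le(1+o(1))/(r\gamma)$. A squared row length $\xi$ has the gamma distribution with shape $r$. Fix $\delta\in(0,1)$, and put $x=(1-\delta)\gamma$ and $\psi(y)=y-1-\ln y$.

If $x\le1$, then $\Prob(\xi\ge rx)$ is bounded below by an absolute constant. If $x>1$, then $r\gamma=O(L)$, and convexity gives $r\psi(x)\le(1-\delta)r\psi(\gamma)=(1-\delta)L$. By Stirling's formula,
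\[
\Prob(\xi\ge rx)\ge e^{-rx}\frac{(rx)^{r-1}}{(r-1)!}\ge\frac{e^{-r\psi(x)}}{e\sqrt r\,x}\ge\frac{e^{-(1-\delta)L}}{O(L)} .
\]
We have $s'/n\ge e^L/L^3$. So in both cases the number of rows with $\xi\ge rx$ is binomial with mean at least $ne^{\delta L/2}$ for large $L$. Chebyshev's inequality gives $\Prob(\zeta<rx)\le Ce^{-\delta L/2}$.

Now split the rows into triples. At least half of the triples contain no selected row, and their total squared length is at most $3\zeta$. The total squared length of a triple has inverse second moment $1/((3r-1)(3r-2))$. Hence $\E\zeta^{-2}\le C/r^2$, and by the Cauchy--Schwarz inequality
\[
\E\zeta^{-1}\le\frac1{(1-\delta)r\gamma}+\frac Cre^{-\delta L/4}.
\]
As $\gamma\le2+2L$ and $\delta$ is arbitrary, \eqref{eq:sel2} is at most $(1+o(1))r/(n\gamma)$.
\end{proof}

\subsection{How to find the leading subspace}

The row space of $R=A_{1:p,:}$ contains a sufficiently accurate subspace of dimension $r$, but reading $R$ exceeds the budget. We find the coefficients of this subspace from $A^0$ and the leading $u\times u$ block. A separate core sketch is also used in \cite{TYUC2}. Here the Gram matrix of the large part $A^0$ is computed exactly, and only the terms containing $E$ are sketched.

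Put $S=\Psi_{p+1:u,:}/\sqrt t$ and $T=\Omega_{:,p+1:u}/\sqrt t$. Let $\cR$ be the range of $R^*$. Let $P_0$ be the Gram--Schmidt basis of the range of $(A_{1:b,:})^*$. The matrices $P_0$, $RT$ and $SET$ are known.

From $RT$ and $T^*P_0$ compute $\Lambda$ such that the columns of $(RT)^*\Lambda$ form an orthonormal basis of the orthogonal complement of the range of $T^*P_0$ in $T^*\cR$. Define three matrices with the same number of columns:
\[
\check P=[P_0,\ R^*\Lambda],\qquad K=[A^0P_0,\ 0],\qquad \check F=ETT^*\check P .
\]
Both $K$ and $S\check F$ are known. Let the isometry $W$ contain eigenvectors for the $r$ largest eigenvalues of
\begin{equation}\label{eq:M}
M=K^*K+(SK)^*S\check F+(S\check F)^*SK+(S\check F)^*S\check F .
\end{equation}
Put $\check V=\check PW$. One row of $\check V$ costs $p$ entries of $A$.

\begin{lemma}\label{lem:pilot}
There is an isometry $\tilde V\in\C^{N\times r}$ with range in $\cR$ such that $A^0\tilde V=KW$ and
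\[
\|\check V-\tilde V\|_2\lesssim L^{-3},\qquad
\Delta(A\tilde V\tilde V^*)\lesssim\frac{r\tau^2}{nL^2}.
\]
Moreover, $\check V$ has full column rank and $\|\check V^+\|_2\lesssim1$.
\end{lemma}

\begin{proof}
Work in the bases $U,V$, and condition on the first $p$ rows of $\Psi U$ and the first $p$ columns of $V^*\Omega$. Then $A^0$, $E$ and $\cR$ are fixed, while $\sqrt tS$ and $\sqrt tT$ are independent Gaussian matrices. The conditional estimates below are averaged by Lemma~\ref{lem:flat}. Put $\eta=\sqrt{p/t}\le L^{-3}$.

Almost surely $T^*$ is injective on $\cR$. Let $P_1$ be the isometric polar factor of $(I-P_0P_0^*)R^*\Lambda$. Then $P=[P_0,P_1]$ is an isometry with range $\cR$, and $A^0P=K$. We can write
\[
\check P=P(I+\Xi),\qquad I+\Xi=\begin{bmatrix}I&\Xi_0\\0&\Xi_1\end{bmatrix},
\]
where $\Xi_1$ is positive definite. With $\Gamma=P^*TT^*P$, the definition of $\Lambda$ says that
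\[
\Gamma\begin{bmatrix}\Xi_0\\ \Xi_1\end{bmatrix}=\begin{bmatrix}0\\ \Xi_1^{-1}\end{bmatrix}.
\]
So $\Xi_0\Xi_1$ and $\Xi_1^2$ form the second block column of $\Gamma^{-1}$. The norms $\|\Gamma^{\pm1}-I\|_2$ do not depend on the basis of $\cR$, and are $\lesssim\eta$. Hence $\|\Xi\|_2\lesssim\eta$ and $\|(I+\Xi)^{-1}\|_2\lesssim1$. The matrix $\tilde V=PW$ thus satisfies all the claims except possibly the one about $\Delta$, which we now prove.

Let $O_1$ be a fixed contraction and $O_2$ a fixed isometry, both of rank at most $d\le p$. Then
\begin{equation}\label{eq:two}
\|O_1^*(S^*SETT^*-E)O_2\|_2\lesssim\phi\sqrt{d/t}.
\end{equation}
Indeed, this matrix equals $O_1^*(S^*S-I)ETT^*O_2+O_1^*E(TT^*-I)O_2$. By item 3 of Lemma~\ref{lem:gauss}, $\|ETT^*O_2\|_2\lesssim\phi$. The matrices $ETT^*O_2$ and $O_1^*E$ have rank at most $d$, so the same item bounds both summands.

Put $F=EP$, so that $AP=K+F$. Item 3 and the bound on $\Xi$ give $\|\check F-F\|_2\lesssim\eta\phi$. Let the isometry $Q_0$ span the range of $A^0$, and put $D=Q_0Q_0^*(S^*S\check F-F)$. Expanding \eqref{eq:M}, we get
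\begin{equation}\label{eq:Mexp}
M=(AP)^*AP+(AP)^*D+D^*AP+D',
\end{equation}
where $D'=\check F^*S^*S\check F-F^*F-F^*D-D^*F$. Furthermore,
\[
D=D_0+D_1\Xi,\qquad D_0=Q_0Q_0^*(S^*SETT^*-E)P,\qquad D_1=D_0+Q_0Q_0^*F .
\]
By \eqref{eq:two}, $\|D_0\|_2\lesssim\eta\phi$. Hence $\|D_1\|_2\lesssim\phi$ and $\|D\|_2\lesssim\eta\phi$. The range of $\check F$ has dimension at most $p$ and is independent of $S$. So $\|\check F^*(S^*S-I)\check F\|_2\lesssim\eta\phi^2$, and $\|D'\|_2\lesssim\eta\phi^2$.

Next we bound $[D]_{AP}$. In this paragraph $\sigma,\cM,U_\cM,\Sigma_\cM,V_\cM$ refer to $AP$, whose best rank $r$ error is at most $\tau$. The columns of $U_\cM$ and $PV_\cM$ span singular subspaces of the fixed matrix $APP^*$. Therefore \eqref{eq:two} with $d=|\cM|$ gives
\[
[D_0]_{AP}\lesssim\tau\phi/\sqrt t\le\eta\phi^2 .
\]
Since $\Xi K^*=0$, we have $\Xi V_\cM=\Xi F^*U_\cM\Sigma_\cM^{-1}$. Hence
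\[
[D_1\Xi]_{AP}\le\sigma\|D_1\|_2\|\Xi V_\cM\|_2\le\sqrt2\,\|D_1\|_2\|\Xi\|_2\|F\|_2\lesssim\eta\phi^2 .
\]

Let $\Pi_*$ project onto $r$ leading right singular vectors of $AP$. Put $\Theta=WW^*-\Pi_*$ and $\delta=-\tr(AP)^*AP\Theta$. By the choice of $W$, $\tr M\Theta\ge0$. We use \eqref{eq:Mexp} and apply Lemma~\ref{lem:pert} to $AP$ with $B=APWW^*$:
\[
\delta\le C\sqrt{r\delta}\,\|D\|_2+Cr[D]_{AP}+2r\|D'\|_2 .
\]
Thus $\delta\lesssim r\eta\phi^2$. By Weyl's inequality and Lemma~\ref{lem:flat},
\[
\Delta(A\tilde V\tilde V^*)=\delta+\sum_{i\le r}\bigl(\sigma_i^2(A)-\sigma_i^2(AP)\bigr)
\le\delta+r\|A-APP^*\|_2^2\lesssim r\tau^2\Bigl(\frac\eta a+\frac1p\Bigr).
\]
Both fractions are at most $1/(nL^2)$.
\end{proof}

\subsection{Cross approximation with the optimal coefficient}

For a matrix $X$ with $N$ rows, let $X^\circ$ denote $X$ with the first $u$ rows replaced by zeros. When {\sf select} is applied to $X^\circ$, it skips these rows and returns indices in the original numbering.

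\begin{algorithm}[ht]
\caption{{\sf cross}}
\begin{algorithmic}[1]
\REQUIRE Access to the entries of $A$, rank $r$, budget $q$.
\ENSURE Factors of a $CGR$ approximation $B$ of rank at most $r$.
\STATE Read the first $a$ columns and $b$ rows, and form $A^0$ in factored form.
\STATE Read the leading $u\times u$ block, and compute $K$, $\Lambda$ and $W$.
\STATE Read $A_{1:p,\,u+1:u+s}$, and put $\cJ:=\mathsf{select}(\check V^\circ,s)$.
\STATE Read the columns $\cJ$, and put $X:=KW+E_{:,\cJ}\bigl((\check V_{\cJ,:})^+\bigr)^*$.
\STATE Let $Q$ be the Gram--Schmidt basis of the range of $X$.
\STATE Put $\cI:=\mathsf{select}(Q^\circ,N-u)$.
\STATE Read the rows $\cI$, and put $Y:=Q^*A^0+(Q_{\cI,:})^+E_{\cI,:}$.
\STATE Return $B=QY$.
\end{algorithmic}
\end{algorithm}

The columns of $X$ are combinations of $a+n$ columns of $A$, and the rows of $Y$ are combinations of $b+n$ rows. So $B$ is a $CGR$ approximation. The number of other entries read is at most $u^2+ps=o(q)$. We count a dense spectral decomposition as cubic. The complexity is then $O(Nn^2+u^3)=O(q^2/N)$.

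\begin{proof}[Proof of item 2 of Theorem~\ref{th:main}]
The range of $Q$ contains that of $X\tilde V^*$. Applying the Pythagorean theorem twice, we get
\begin{equation}\label{eq:three}
\Delta(B)\le\Delta(A\tilde V\tilde V^*)+\|X-A\tilde V\|_F^2+\|Y-Q^*A\|_F^2 .
\end{equation}
The mean of the first term is $o(r\tau^2/(n\gamma))$, by Lemma~\ref{lem:pilot} and $\gamma\le2+2L$. Each of the other two is the squared norm of
\begin{equation}\label{eq:split}
\bigl((Z_{\mathcal S,:})^+F_{\mathcal S,:}-Z^+F\bigr)+(Z^+-O^*)F,
\end{equation}
where $(Z,O,F,\mathcal S)$ equals $(\check V^\circ,\tilde V,E^*,\cJ)$ or $(Q^\circ,Q,E,\cI)$, respectively.

The ranges of $\check V$ and $\tilde V$ lie in $\cR$. The range of $Q$ lies in the span of the first $u+s$ columns of $A$. Each of these two subspaces is uniformly distributed and has dimension at most $2s$. By item 4 of Lemma~\ref{lem:gauss} and Lemma~\ref{lem:pilot}, in both cases $Z$ has full column rank, $\|Z^+\|_2\lesssim1$ and $\|Z-O\|_2\lesssim L^{-3/2}$. The identity
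\[
Z^+-O^*=Z^+(O-Z)O^*+(Z^*Z)^{-1}(Z-O)^*(I-OO^*)
\]
gives $\|Z^+-O^*\|_2\lesssim L^{-3/2}$. Together with Lemma~\ref{lem:flat}, this implies
\[
\|(Z^+-O^*)F\|_F^2\lesssim\frac{r\phi^2}{L^3}\le\frac{r\tau^2}{nL^2},\qquad
\E\bigl(\|Z^+\|_2^2\|F\|_F^2\bigr)\le(1+o(1))\tau^2 .
\]

It remains to check the invariance required in Lemma~\ref{lem:select}. Let $\Upsilon=\diag(I_u,\Upsilon')$ be unitary, and keep the random choices of the algorithm fixed. Replacing $A$ by $A\Upsilon^*$ does not change $\Lambda$, $M$ or $W$, and multiplies $\check V$ and $E^*$ by $\Upsilon$ from the left. Replacing $A$ by $\Upsilon A$ does not change $M$, $W$, $\check V$ or $\cJ$, and multiplies $X$, $Q$ and $E$ by $\Upsilon$ from the left. Both replacements preserve the distribution of $A$.

So Lemma~\ref{lem:select} applies to the last $N-u$ rows of $(Z,F)$. The mean squared norm of \eqref{eq:split} is therefore at most $(1+o(1))r\tau^2/(n\gamma)$. By \eqref{eq:three},
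\[
\E\Delta(B)\le(1+o(1))\frac{2r}{n\gamma}\,\tau^2=(1+o(1))\frac{4rN}{q\gamma}\,\tau^2 .\qedhere
\]
\end{proof}

\subsection{Scattered entries for large ranks}

An entry of the main cross helps to determine only one of the two factors of $B$. A scattered entry can serve both. To use this we rescale a random sample, as in \cite{AM}, but we sample $E$ instead of $A$. We then apply the singular value shrinkage that is optimal for a signal of fixed rank in white noise \cite{SN,GD}. See \cite{Nad} for shrinkage with missing entries. Put $m=q/N$, $\rho=m/N$ and $\mathcal K=\{b+1,\dots,N\}$.

\begin{algorithm}[ht]
\caption{{\sf scatter}}
\begin{algorithmic}[1]
\REQUIRE Access to the entries of $A$, rank $r$, budget $q$.
\ENSURE An approximation $B$ of rank at most $r$.
\STATE Read the first $b$ rows and columns, and form $A^0$.
\STATE Include each position of $\mathcal K\times\mathcal K$ in $\cO$ independently with probability $\rho$.
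\STATE If $|\cO|>q+q/L$, return $(A^0)_r$. Otherwise read the entries in $\cO$.
\STATE Put $\tilde A:=A$ outside $\mathcal K\times\mathcal K$, and $\tilde A_{ij}:=A^0_{ij}+\rho^{-1}E_{ij}\mathbf 1_{(i,j)\in\cO}$ inside.
\STATE Put $\hat w^2:=\frac{1-\rho}{\rho^2|\mathcal K|}\sum_{(i,j)\in\cO}|E_{ij}|^2$.
\STATE Compute the $r$ leading singular triplets $(z_i,\tilde u_i,\tilde v_i)$ of $\tilde A$.
\STATE Return $B=\sum_{i\le r}y_i\tilde u_i\tilde v_i^*$, where $y_i=\sqrt{\max(z_i^2-4\hat w^2,0)}$.
\end{algorithmic}
\end{algorithm}

Let $c_\ell$ be the moments of the semicircle law: $c_\ell=0$ for odd $\ell$, and $c_{2j}$ is the $j$-th Catalan number. The dilation of $H$ is $\cH=\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$. The following deterministic Lemma uses the resolvent calculation of \cite{BGN}. It is uniform in the number and in the size of the singular values.

\begin{lemma}\label{lem:shrink}
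Let $\tilde A=A'+H$. Let $U_1,V_1$ be isometries with $k\ge r$ columns whose ranges contain those of $A'$ and $A'^*$, and let $\cU=\diag(U_1,V_1)$. Suppose that $0\le w=O(1)$, $\hat w=w+o(1)$, and
\[
U_1^*HV_1=0,\qquad\|H\|_2\le2w+o(1),\qquad\|\cU^*\cH^\ell\cU-c_\ell w^\ell I\|_2\to0
\]
for each fixed $\ell$. Then the matrix $B$ from line 7 satisfies
\[
\|A'-B\|_F^2\le\|A'-A'_r\|_F^2+r(2w^2+o(1)).
\]
\end{lemma}

\begin{proof}
Put $\alpha_i=\re\tilde u_i^*A'\tilde v_i$ and $\sigma_i'=\sigma_i(A')$. The difference of the two squared errors is the sum over $i\le r$ of
\[
\delta_i=\sigma_i'^2-2y_i\alpha_i+y_i^2 .
\]
Fix $\delta\in(0,1)$. For $z\ge2w+\delta$ put $R_z=(z-\cH)^{-1}$ and
\[
g(z)=\sum_{\ell\ge0}\frac{c_\ell w^\ell}{z^{\ell+1}}=\frac2{z+\sqrt{z^2-4w^2}} .
\]
Expand $R_z$ in powers of $1/z$. After compression by $\cU$, the terms with $\ell=0,1$ agree exactly with those of $g$. The remaining terms are dominated by a geometric series. Hence, uniformly in $z\ge2w+\delta$,
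\begin{equation}\label{eq:res}
\cU^*R_z\cU=g(z)\bigl(I+o(1)z^{-2}\bigr),\qquad
\cU^*R_z^2\cU=-g'(z)\bigl(I+o(1)z^{-2}\bigr).
\end{equation}

Let $\mathcal A$ be the dilation of $A'$, and take $z=\max(z_i,2w+\delta)$. The matrix $\mathcal A+\cH-z$ has fewer than $i$ positive eigenvalues. By congruence, the $i$-th largest eigenvalue of $R_z^{1/2}\mathcal AR_z^{1/2}$ is at most 1. By the minimax principle, it is at least $\sigma'_i\lambda_{\min}(\cU^*R_z\cU)$. Since $1/g+w^2g=z$, we obtain
\begin{equation}\label{eq:sig}
\sigma_i'^2\le g(z)^{-2}+o(1)\le z^2-2w^2+o(1).
\end{equation}

Suppose that $z_i\ge2w+\delta$, so $z=z_i$. The unit vector $x=(\tilde u_i;\tilde v_i)/\sqrt2$ satisfies $x=R_z\mathcal Ax$, and $\mathcal Ax$ lies in the range of $\cU$. By \eqref{eq:res},
\[
\alpha_i=x^*\mathcal Ax=\frac{(\mathcal Ax)^*R_z\mathcal Ax}{(\mathcal Ax)^*R_z^2\mathcal Ax}
=\sqrt{z^2-4w^2}\,\bigl(1+o(1)z^{-2}\bigr).
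\]
So $\alpha_i^2=z^2-4w^2+o(1)$ and $\alpha_i-y_i=o(1)$. Now \eqref{eq:sig} gives
\[
\delta_i=\sigma_i'^2-\alpha_i^2+(\alpha_i-y_i)^2\le2w^2+o(1).
\]

Suppose that $z_i<2w+\delta$. Then $y_i^2\le O(\delta)+o(1)$. If $y_i>0$, then $\alpha_i\ge z_i-\|H\|_2\ge-o(1)$. So \eqref{eq:sig} gives $\delta_i\le2w^2+O(\delta)+o(1)$. All these estimates are uniform in $i$, and $\delta$ is arbitrary.
\end{proof}

We call a quantity negligible if it tends to zero faster than every power of $1/\ln N$. The next Lemma, proved in the Appendix, supplies the assumptions of Lemma~\ref{lem:shrink}.

\begin{lemma}\label{lem:sparse}
Let $\cH$ be a Hermitian matrix of order $2N$ with zero diagonal and independent centered entries above it. Let $|\cH_{ij}|\le\beta$ and $\sum_j\E|\cH_{ij}|^2\le v^2$ for all $i$.
\begin{enumerate}
\item For $h=\lceil\ln^2N\rceil$, we have $(\E\|\cH\|_2^{2h})^{1/(2h)}\le(2+o(1))\max(v,(2h)^3\beta)$.
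\item Suppose that some rows of $\cH$ vanish identically, and that $\sum_j\E|\cH_{ij}|^2=w^2+o(1)$ uniformly in the other rows, where $w=O(1)$. Let $\cU$ be a fixed isometry with $2k$ columns whose submatrix in the vanishing rows has spectral norm $o(1)$. If $\beta$ and $k\|\cU\|_C^2$ are negligible, then $\|\cU^*\cH^\ell\cU-c_\ell w^\ell I\|_2\to0$ in probability for each fixed $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bounds in item 3 of Theorem~\ref{th:main}]
The algorithm {\sf scatter} is nonadaptive. Scale $A$ so that $\tau^2=m$. In view of item 2, it is enough to prove $\E\Delta(B)\le(2+o(1))r$.

The exit in line 3 is independent of $A$ and $A^0$, and has probability at most $L^2/q$ by Chebyshev's inequality. Since $\|A-(A^0)_r\|_F\le\tau+2\|E\|_F$, it contributes $O(L^2/N)=o(1)$. As $\Delta\ge0$, we may analyze the algorithm without this exit.

\emph{The noise.} Put $H=\tilde A-A$. Given $U,V,\Psi,\Omega$, its entries are independent and centered. Their variances are $s_{ij}=(\rho^{-1}-1)|E_{ij}|^2$ on $\mathcal K\times\mathcal K$ and zero elsewhere. Put $w^2=\sum s_{ij}/|\mathcal K|$. By Lemma~\ref{lem:flat},
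\begin{equation}\label{eq:w}
\E w^2\le1+o(1),\qquad w\lesssim1 .
\end{equation}

The distribution of the block $E_{\mathcal K,\mathcal K}$ is unitarily invariant on both sides. Given its singular values $e_l$, a squared row or column length is distributed as $\sum e_l^2\xi_l/\sum\xi_l$ with independent exponential $\xi_l$. The direction of a row is uniform. Bernstein's inequality, the bound $\sum e_l^4\le\|E\|_2^2\|E\|_F^2$ and a union bound give
\[
\max_{i\in\mathcal K}\Bigl|\sum_js_{ij}-w^2\Bigr|\lesssim\frac{\ln N}{\sqrt a},\qquad
\|E_{\mathcal K,\mathcal K}\|_C\lesssim\frac{\tau\sqrt{\ln N}}N .
\]
The first estimate also holds for the columns, and its right side is negligible. It follows that
\[
\|H\|_C\le\beta:=\|E_{\mathcal K,\mathcal K}\|_C/\rho\lesssim\sqrt{\ln N/m},\qquad \max s_{ij}\lesssim\ln N/N .
\]
We also have $\|U\|_C,\|V\|_C\lesssim\sqrt{\ln N/N}$. Conditionally, $\hat w^2$ is a sum of independent nonnegative terms bounded by $\beta^2/|\mathcal K|$, and its mean is $w^2$. So $|\hat w^2-w^2|\lesssim N^{-1/2}$.

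Let $d=|\cM|$. Conditionally, $U_\cM^*HV_\cM$ is a sum of independent centered matrices of norm at most $\beta d\|U\|_C\|V\|_C$. Both its matrix variances are at most $d\max s_{ij}$. The matrix Bernstein inequality \cite{Tropp} gives
\begin{equation}\label{eq:mid}
[H]_A\lesssim\sqrt{\frac md}\Bigl(\sqrt{\frac dN}\,\ln N+\frac{d\ln^3N}{N\sqrt m}\Bigr)=o(1).
\end{equation}

\emph{A rough bound.} Since $0\le z_i-y_i\le2\hat w$, we have $\|\tilde A-B\|_F^2\le\|\tilde A-A_r\|_F^2+4r\hat w^2$. This means that $\Delta(B)\le4r\hat w^2+2\re\langle H,B-A_r\rangle$. By Lemma~\ref{lem:pert}, item 1 of Lemma~\ref{lem:sparse} and \eqref{eq:mid},
\begin{equation}\label{eq:rough}
\Delta(B)/r\le C(\hat w^2+\|H\|_2^2+[H]_A)\lesssim1 .
\end{equation}

\emph{The sharp bound.} Here $o(1)$ refers to convergence in probability. By \eqref{eq:w} we may assume that $w$ is bounded, after discarding an event of arbitrarily small probability.

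Let $k=\lceil mL\rceil$, and let $U_1,V_1$ be the first $k$ columns of $U,V$. Then $k/N$ is negligible, and $\sigma_{k+1}^2\le\tau^2/(k-r)=o(1)$. The estimates above and item 4 of Lemma~\ref{lem:gauss} show that, with probability tending to one, Lemma~\ref{lem:sparse} applies conditionally to the dilation of $H$ and to $\cU=\diag(U_1,V_1)$. In particular, $\|U_1^*HV_1\|_2=o(1)$. Put
\[
A'=A_k+U_1U_1^*HV_1V_1^*,\qquad D=A'-A .
\]
Then $\|D\|_2=o(1)$ and $U_1^*(H-D)V_1=0$. So Lemma~\ref{lem:shrink} applies to $\tilde A=A'+(H-D)$. Using $\|A'-A'_r\|_F\le\|A'-A_r\|_F$, we get
\[
\Delta(B)\le r(2w^2+o(1))+2\re\langle D,B-A_r\rangle .
\]
If $\sigma_{r+1}\le1$, then $[D]_A\le\|D\|_2=o(1)$. Otherwise $\cM\subset\{1,\dots,k\}$, and $[D]_A=[H]_A=o(1)$. Lemma~\ref{lem:pert} now gives $\Delta(B)/r\le2w^2+o(1)$ in probability. By \eqref{eq:rough} the left side is uniformly integrable, and \eqref{eq:w} finishes the proof.
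\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{No adaptive algorithm is more accurate}

We use integration by parts in the posterior distribution, as in the van Trees inequality \cite{GL}. The constant $\max(2,\gamma)$ comes from a cutoff in the test function, which discards the information collected about the few unusually long rows of the factors.

\begin{proof}[Proof of item 1 of Theorem~\ref{th:main}]
Let an algorithm with budget $q$ satisfy \eqref{eq:goal}. We may assume that it reads no entry twice. Run it on
\[
A=XY^*+G,
\]
where $X,Y\in\C^{N\times r}$ and $G\in\C^{N\times N}$ are independent Gaussian matrices. The distribution of $A$ is unitarily invariant on both sides. So, given its singular values, $A$ is a matrix with random singular vectors. Since $\tau\le\|G\|_F$, we obtain $\E\|A-B\|_F^2\le(1+\varepsilon)N^2$.

Put $D=B-XY^*$ and $d^2=\E\|D\|_F^2<\infty$. We have $A-B=G-D$, $\rank D\le2r$ and $\E\|G\|_2^2\le CN$. Hence
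\begin{equation}\label{eq:epsd}
\varepsilon N^2\ge d^2-C\sqrt{rN}\,d .
\end{equation}

Let $x_i,y_j$ be the rows of $X,Y$. Let $\cO$ be the set of positions read, and let $G_\cO$ equal $G$ on $\cO$ and zero elsewhere. Condition on the random choices of the algorithm and on all the values it has read. Each position is a function of these choices and of the earlier values. So the conditional density of $(X,Y)$ is proportional to
\[
\exp\Bigl(-\|X\|_F^2-\|Y\|_F^2-\sum_{(i,j)\in\cO}|A_{ij}-x_iy_j^*|^2\Bigr).
\]
The Wirtinger derivative of its logarithm with respect to $X_{il}$ is the complex conjugate of $(G_\cO Y-X)_{il}$.

Put $z_0=r+(r+L)^{3/4}+1$. Take a smooth function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2$ that equals 1 on $[0,z_0-1]$ and 0 on $[z_0,\infty)$. By Chebyshev's inequality, $\E\chi(\|x_i\|_2^2)\to1$. Let $\Lambda_X=\diag\chi(\|x_i\|_2^2)$ and $\Lambda'_X=\diag\chi'(\|x_i\|_2^2)$, and define $\Lambda_Y$ in the same way.

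Under the conditioning $B$ is constant. Integrate $(\Lambda_XDY)_{il}$ by parts in $X_{il}$, sum over $i,l$, and remove the conditioning:
\[
\E\langle\Lambda_XDY,\,G_\cO Y-X\rangle=\E\bigl(\tr\Lambda_X\cdot\|Y\|_F^2\bigr)-\E\langle DY,\Lambda'_XX\rangle .
\]
Since $\E\|XY^*\|_F^2=rN^2$, it follows that
\[
\re\E\langle D,\Lambda_XG_\cO YY^*\rangle\ge(1-o(1))rN^2-3dN\sqrt r .
\]
Add the same inequality with the roles of $X$ and $Y$ exchanged. With
\[
\Phi=\Lambda_XG_\cO YY^*+XX^*G_\cO\Lambda_Y,
\]
the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
(2-o(1))rN^2\le d\Bigl((\E\|\Phi\|_F^2)^{1/2}+6N\sqrt r\Bigr).
\end{equation}

Write $\lambda_i=\chi(\|x_i\|_2^2)$ and $\mu_j=\chi(\|y_j\|_2^2)$. Then
\[
\Phi=\sum_{(i,j)\in\cO}G_{ij}\Phi_{ij},\qquad \Phi_{ij}=\lambda_ie_ie_j^*YY^*+\mu_jXX^*e_ie_j^* ,
\]
where $e_i$ are the coordinate vectors. Given $X$, $Y$ and the past of the algorithm, the noise in the next entry read is standard normal. The summands, in the order of reading, are therefore martingale differences. Thus $\E\|\Phi\|_F^2=\E\sum_\cO\|\Phi_{ij}\|_F^2$, where
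\begin{equation}\label{eq:phi}
\|\Phi_{ij}\|_F^2=\lambda_i^2\|Yy_j^*\|_2^2+\mu_j^2\|Xx_i^*\|_2^2+2\lambda_i\mu_j\|x_i\|_2^2\|y_j\|_2^2 .
\end{equation}
Put $\kappa=\max(\|X\|_2^2,\|Y\|_2^2)+z_0$ and $z_1=\max(2z_0,r\gamma)$. If $\lambda_i\mu_j\ne0$, both squared row lengths are at most $z_0$. Hence
\begin{align*}
\|\Phi_{ij}\|_F^2&\le\kappa\bigl(\lambda_i\|y_j\|_2^2+\mu_j\|x_i\|_2^2\bigr)
\le\kappa\max\bigl(2z_0,\|x_i\|_2^2,\|y_j\|_2^2\bigr)\\
&\le\kappa\Bigl(z_1+(\|x_i\|_2^2-z_1)_++(\|y_j\|_2^2-z_1)_+\Bigr).
\end{align*}
We sum the term $z_1$ over $\cO$, and the two positive parts over all $N^2$ positions. This removes the dependence on the algorithm.

For $z\ge r$, Chernoff's bound gives $\Prob(\|x_i\|_2^2\ge z)\le e^{-r\psi(z/r)}$, where $\psi(y)=y-1-\ln y$. We have $r\psi(z_1/r)\ge L$, and $\psi'\ge1/2$ on $[2,\infty)$. So
\[
\Prob(\|x_i\|_2^2\ge z_1+z)\le e^{-L}e^{-z/2},\qquad z\ge0 .
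\]
As $Ne^{-L}=q/N\ge1$, the sum $\sum_i(\|x_i\|_2^2-z_1)_+$ has second moment $O(q^2/N^2)$. The same is true for $Y$. Also $(\E\kappa^2)^{1/2}=(1+o(1))N$, because $r+L=o(N)$. Finally, $r\gamma\ge r+L\to\infty$, so $z_1=(1+o(1))r\max(2,\gamma)$. Altogether,
\[
\E\|\Phi\|_F^2\le(1+o(1))Nqz_1+O(Nq)=(1+o(1))Nqr\max(2,\gamma).
\]
The term $6N\sqrt r$ in \eqref{eq:vt} is $o(\sqrt{Nqr})$. We conclude that
\[
d^2\ge(1-o(1))\frac{4rN^3}{q\max(2,\gamma)} .
\]
In particular $d^2/(rN)\to\infty$, and \eqref{eq:epsd} proves the bound for $\varepsilon(N,r,q)$.

For a nonadaptive algorithm take $\chi\equiv1$. The set $\cO$ is independent of $X,Y$, and the mean of \eqref{eq:phi} equals $2r(N+2r)$. So $\E\|\Phi\|_F^2\le(2+o(1))Nqr$, and the same argument proves the bound for $\varepsilon_0(N,r,q)$.
\end{proof}

\subsection{The number of entries is determined up to a constant}

\begin{proof}[Proof of Corollary~\ref{cor}]
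Items 1 and 2 hold along every sequence with $q/(rN)\to\infty$ and $N^2/q\to\infty$. So there is an absolute constant $C_0$ such that, for $C_0rN\le q\le N^2/C_0$, the value $\varepsilon(N,r,q)$ is within absolute constant factors of
\[
f(q)=\frac{r^2N}{q\,(r+\ln(N^2/q))}.
\]
For $\lambda\ge1$ and $\lambda q\le N^2$ we have $f(\lambda q)\le f(q)(1+\ln\lambda)/\lambda$. Let $q_0$ be the second summand in the Corollary, and let $x=\varepsilon N/r\ge1$. Then $N^2/q_0=x(1+r^{-1}\ln x)$ lies between $x$ and $x^2$. Hence $\varepsilon/2\le f(q_0)\le\varepsilon$.

For a large constant $C$, the budget $C(rN+q_0)$ is therefore sufficient if it does not exceed $N^2/C_0$. If it does, reading the whole matrix costs at most $C_0$ times more.

Conversely, for a small constant $c$ the budget $cq_0$ is insufficient whenever $cq_0\ge C_0rN$. A budget below $rN$ is also insufficient. Indeed, \eqref{eq:goal} requires exact recovery of $A=XY^*$ with Gaussian factors. But in some row fewer than $r$ entries are read, and this row remains random even given $Y$ and all the values read.
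\end{proof}

\section{Conclusion}

For square complex matrices with random singular vectors and $rN\ll q\ll N^2$, a cross approximation is within a factor of two of the best use of $q$ entries, measured by the excess error for the least favourable spectrum. When $r\le\ln(N^2/q)/(1-\ln2)$, it is asymptotically optimal. The search for good rows and columns improves the coefficient conjectured in \cite{Os} by the factor $\gamma$ in the excess. This factor is large for small ranks and tends to 1 when $r\gg\ln(N^2/q)$.

A gap of at most a factor of two remains only when $\gamma<2$ and the additional assumption of item 3 fails. The auxiliary sizes in Section~\ref{sec:alg} were chosen to shorten the proofs, and are too large for practical use. It would be useful to know whether the exchange algorithms of \cite{Os}, with a suitable generator, attain the same constant.

\appendix
\section{Appendix: proof of Lemma~\ref{lem:sparse}}

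We expand products of entries of $\cH$ into walks. A term has nonzero mean only if every edge in it is used at least twice. Consider a connected pattern of this kind with $e$ steps and $j$ vertices, and fix the label of one vertex. Keep two factors on each edge of a spanning tree, bound the other factors by $\beta$, and sum over the labels starting from the leaves. The total absolute contribution of the pattern is then at most
\begin{equation}\label{eq:pattern}
v^{2(j-1)}\beta^{e-2(j-1)} .
\end{equation}

\emph{The norm.} We use the F\"uredi--Koml\'os count \cite[Lemma 2.1.23]{AGZ}. Up to relabelling, there are at most $4^h(2h)^{6i}$ closed walks of length $2h$ on $h+1-i$ vertices that use every edge at least twice. So
\[
\E\tr\cH^{2h}\le2N\,4^h\sum_{i=0}^hv^{2(h-i)}\bigl((2h)^3\beta\bigr)^{2i}.
\]
This proves item 1, since $(2N(h+1))^{1/(2h)}\to1$.

\emph{The mean.} From now on $v=O(1)$, and constants may depend on $\ell\ge1$. By \eqref{eq:pattern}, patterns with $\ell>2(j-1)$ contribute $O(\beta)$ to each absolute row sum of $\E\cH^\ell$. The remaining $c_\ell$ patterns traverse a tree once in each direction. They contribute $c_\ell w^\ell+o(1)$ to the diagonal entry of each nonvanishing row. The spectral norm of a Hermitian matrix is at most its largest absolute row sum. By the assumption on the vanishing rows,
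\[
\|\E\,\cU^*\cH^\ell\cU-c_\ell w^\ell I\|_2\to0 .
\]

\emph{The rows of $\cH^l\cU$ are short.} This is an argument from \cite{EKYY}. Let $x$ be a column of $\cU$, and let $l<\ell$. The expansion of $\E|(\cH^lx)_i|^{2g}$ involves $2g$ walks of length $l$ from the vertex $i$. They form at most $(2gl+1)^{2gl}$ patterns, so \eqref{eq:pattern} gives
\[
\bigl(\E|(\cH^lx)_i|^{2g}\bigr)^{1/(2g)}\le(Cg)^l\|\cU\|_C .
\]
Let $\mu$ be the largest length of a row of $\cH^l\cU$ over all $l<\ell$. Summing over the $2k$ columns and then over the rows, we see that $(\E\mu^{2g})^{1/(2g)}$ is negligible for $g$ of order $\ln N$.

\emph{The fluctuations.} We use the matrix Efron--Stein inequality \cite[Theorem 4.2]{PMT}. Let $F$ be a bounded Hermitian function of independent variables, and let $F^{(e)}$ be obtained by resampling the variable $e$. Put $\mathcal V=\frac12\sum_e\E'(F-F^{(e)})^2$, where $\E'$ averages over the resampling. Then for every integer $g\ge1$,
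\begin{equation}\label{eq:es}
\E\tr(F-\E F)^{2g}\le(4g)^g\,\E\tr\mathcal V^g .
\end{equation}
Take $F=\cU^*\cH^\ell\cU$, and put $\lambda=3+v+\|\cH\|_2$. Resampling the entry $e=\{i,j\}$ changes it by some $\xi_e$, with $\E'|\xi_e|^2=|\cH_{ij}|^2+\E|\cH_{ij}|^2$. Group the terms of $F^{(e)}-F$ by the first and the last occurrence of this change:
\[
F^{(e)}-F=\sum_{l+l'<\ell}\cU^*\cH^l\,\Theta_{ll'}\,\cH^{l'}\cU .
\]
Here $\Theta_{ll'}$ is supported in the rows and columns $i,j$, and $\|\Theta_{ll'}\|_2\le|\xi_e|\lambda^\ell$. Therefore, in the semidefinite order,
\[
(F^{(e)}-F)^2\preceq C\lambda^{2\ell}\mu^2|\xi_e|^2\sum_{l<\ell}\cU^*\cH^l(e_ie_i^*+e_je_j^*)\cH^l\cU .
\]
The sum of $\E'|\xi_e|^2$ over a row is at most $\|\cH\|_2^2+v^2\le\lambda^2$. Hence $\|\mathcal V\|_2\le C\lambda^{4\ell}\mu^2$. Take $g=\lceil\ln N\rceil$ in \eqref{eq:es}. By item 1 and the estimate for $\mu$, the value $(\E\|F-\E F\|_2^{2g})^{1/(2g)}$ is negligible. Together with the estimate of the mean, this proves item 2. \qed

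\end{document}
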